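# Sharp Consistency Thresholds for Edge-Count Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a network into two communities is a basic task in statistics and the applied sciences. The UBSea framework of Lin and Chen (2023) does this with two standardized edge-count statistics, $Z_w$ and $Z_d$, and gives sufficient conditions for their consistency. In this paper, we replace these conditions by sharp thresholds. We first find the information-theoretic threshold for weak consistency in the two-community stochastic block model, directed or undirected, with an arbitrary connectivity matrix and arbitrary diverging community sizes. A penalized edge-count likelihood comes within any prescribed factor $\lambda>1$ of this threshold without knowing the sizes, the matrix or the mixing pattern. We then find the thresholds of $Z_w$ and $Z_d$ themselves. For a small community, they are twice the Parisi constant and $\sqrt{2/\pi}$. For communities of comparable size, we remove the earlier assumption on the size of the optimizer, determine the order of the number of errors, and give a necessary and sufficient condition for strong consistency.

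## 1 Introduction

Relational data in the social and natural sciences are often summarized by dividing the nodes of a network into groups. The usual benchmark is the stochastic block model (SBM) of Holland, Laskey and Leinhardt (1983). We consider two communities, of sizes $m\le n$, with $N=m+n$. Edges are independent, and a node of community $a$ links to a node of community $b$ with probability $P_{ab}$. The matrix $\mathbf P$ can describe assortative mixing, disassortative mixing or a core-periphery structure.

Lin and Chen (2023) treat all three patterns by optimizing $Z_w$ or $Z_d$. They prove weak consistency when a signal-to-noise ratio diverges, assuming that neither group of the optimizer is too small. They prove strong consistency when that ratio is of larger order than $\log N$. Their proofs treat $m/N$ as a constant.

Related results fall into three categories. For modularity-type criteria, Bickel and Chen (2009) and Zhao, Levina and Zhu (2012) give sufficient conditions of the same kind. For communities of comparable size, optimal thresholds and rates are known; see Abbe and Sandon (2015), Mossel, Neeman and Sly (2016), Zhou and Li (2018), Cerqueira and Leonardi (2023), and Liu, Wang and Yue (2026). The third category concerns one small community and is the closest to our main result. Hajek, Wu and Xu (2017) find the weak consistency threshold for undirected graphs with $P_{12}=P_{22}$, known parameters and bounded log-likelihood ratios. They point out that their condition is not sufficient without the last assumption. Saad and Nosratinia (2018) add independent node features, under similar assumptions and with $m$ known up to a factor $1+o(1)$.

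This leaves open when two communities can be recovered if nothing is assumed about their sizes or about $\mathbf P$. A small core, for instance, usually differs from the periphery in its external edges as well as its internal ones. Theorem 2.1 gives the threshold, together with a criterion that adapts to all the parameters. Theorems 2.2 and 2.3 then determine how far the original statistics go.

Section 2 presents the method and the theorems, and Section 3 evaluates the thresholds in examples. Section 4 is a discussion. The proofs are in Section 5 and Appendix A.

## 2 Proposed method and theory

The adjacency matrix is $A$, and there are no self-loops. A *pair* consists of two distinct nodes. It is ordered for directed graphs and unordered for undirected graphs, where $P_{12}=P_{21}$. All parameters may depend on $N$, and throughout $m\to\infty$.

Let $S^*$ be community 1, $\pi_1=m/N$, $\pi_2=n/N$ and $p=\max P_{ab}$. A candidate community $S$ has size $s$, and its number of errors is
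$$\operatorname{err}(S)=\min\{|S\triangle S^*|,\ N-|S\triangle S^*|\}.$$
An estimator is *weakly consistent* if $\operatorname{err}/m\to0$ in probability. It is *strongly consistent* if $\operatorname{err}=0$ with high probability (w.h.p.), that is, with probability tending to one. Dividing by $m$ gives the usual definition when $m\asymp N$ and excludes the trivial estimator when $m=o(N)$.

### 2.1 Revisiting $Z_w$ and $Z_d$

Let $R_1$, $R_2$ and $|G|$ count the edges inside $S$, inside $S^c$ and in the whole graph. Up to positive factors that do not depend on $S$, the UBSea statistics are $Z_d=F_d/b_d$ and $Z_w=F_w/b_w$, where
$$F_d=R_1-R_2-\frac{2s-N}{N}|G|,\qquad b_d(s)=\sqrt{s(N-s)},$$
$$F_w=\frac{(N-s-1)R_1+(s-1)R_2}{N-2}-\frac{(s-1)(N-s-1)}{(N-1)(N-2)}|G|,\qquad b_w(s)=\frac{\sqrt{s(s-1)(N-s)(N-s-1)}}{2N}.$$

Put $Y=A$ for undirected graphs and $Y=A+A^\top$ for directed graphs. Let $M_{ab}$ be the mean of $Y_{ij}$ for distinct nodes in communities $a$ and $b$. Define
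$$\theta_d=\frac{(m-1)M_{11}-(n-1)M_{22}-(m-n)M_{12}}{N},\qquad \theta_w=M_{11}+M_{22}-2M_{12}.$$
Let $\hat S_d$ maximize $Z_d$. Let $\hat S_w$ maximize $Z_w$ if $\theta_w\ge0$ and minimize it otherwise. The optimization is over all sets with $b(s)>0$.

We drop the subscripts in statements that apply to both statistics. The signal-to-noise ratio is $\nu=N\theta^2/p$. The conditions $\nu_d\to\infty$ and $\nu_w\to\infty$ are the conditions $N\gamma_N^2\to\infty$ and $N\tau_N^2\to\infty$ of Lin and Chen (2023).

### 2.2 Penalized likelihood criterion

A set $S$ divides the pairs into blocks $\beta\in\{11,12,21,22\}$, where side 1 is $S$. Block 21 is omitted for undirected graphs. Let $N_\beta(S)$ be the number of pairs in block $\beta$, and let $Q_\beta$ be its observed edge density. Set
$$\ell(S)=\sum_\beta N_\beta(S)\{Q_\beta\log Q_\beta+(1-Q_\beta)\log(1-Q_\beta)\},\qquad \phi(s)=s\log\frac{eN}{s}.$$
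Empty blocks contribute zero, and $\phi(0)=0$. For a fixed $\lambda>1$, define
$$\hat S_\lambda\in\arg\max_{s\le N/2}\{\ell(S)-\lambda\phi(s)\}.$$
Here $\ell$ is the profile likelihood of Bickel and Chen (2009). Penalizing it by the cost of describing $S$ follows the minimum description length principle (Barron and Cover, 1991; Rosvall and Bergstrom, 2007).

The threshold involves two divergences:
$$\operatorname{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},\qquad h^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2.$$
With $N_\beta=N_\beta(S^*)$, let $K_\beta=N_\beta\operatorname{kl}(P_\beta,P_{22})$ and $H_\beta=N_\beta h^2(P_\beta,P_{22})$. Define
$$\kappa=\lim_{t\to\infty}\ \liminf_{N\to\infty}\ \frac{1}{m\log(eN/m)}\sum_{\beta:\ H_\beta\ge tm}K_\beta\ \in[0,\infty].$$
The outer limit exists by monotonicity. A block thus contributes its Kullback–Leibler information only if its Hellinger information per member of $S^*$ diverges.

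### 2.3 Consistency results

**Theorem 2.1 (Weak Consistency).** *Let $\mathbf P$ be any sequence of connectivity matrices, directed or undirected.*

1. *If $\kappa>\lambda>1$, then $\hat S_\lambda$ is weakly consistent.*
2. *If $\kappa<1$ and $S^*$ is a uniformly random set of size $m$, then no estimator is weakly consistent, even one that knows $m$ and $\mathbf P$.*

*Remark.* If $m\asymp N$, then $\kappa=\infty$ when $N\max_\beta h^2(P_\beta,P_{22})\to\infty$, and $\kappa=0$ otherwise. Every $\hat S_\lambda$ is then weakly consistent whenever any estimator is. This includes all cases with $\nu_d\to\infty$ or $\nu_w\to\infty$, and no mixing pattern has to be selected.

The exact constants for $Z_d$ and $Z_w$ use the following condition, with $c_0>0$ fixed:
$$c_0p\le P_{ab}\le1-c_0\quad\text{for all }a,b.\tag{R}$$
Let $\sigma^2$ be the variance of $Y_{ij}$ inside community 2. Let $\mathsf P_*\approx0.7632$ be the Parisi constant. It is the limit in probability of $N^{-3/2}\max_{\chi\in\{\pm1\}^N}\sum_{i<j}g_{ij}\chi_i\chi_j$ for independent standard normal $g_{ij}$ (Guerra and Toninelli, 2002; see also Dembo, Montanari and Sen, 2017). Put
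$$\Lambda_d=\frac{\sqrt m\,|\theta_d|}{\sigma},\quad c_d=\sqrt{2/\pi},\qquad \Lambda_w=\frac{m|\theta_w|}{\sigma\sqrt N},\quad c_w=2\mathsf P_*.$$

**Theorem 2.2 (Weak Consistency of $Z_d$ and $Z_w$).** *Let $\bullet$ be $d$ or $w$.*

1. *If $m\asymp N$ and $\nu_\bullet\to\infty$, then $\operatorname{err}(\hat S_\bullet)\le Ne^{-c\nu_\bullet}$ w.h.p., for a constant $c>0$.*
2. *Suppose $m=o(N)$, $Np\to\infty$ and (R) holds. If $\liminf\Lambda_\bullet>c_\bullet$, then $\hat S_\bullet$ is weakly consistent. If $\limsup\Lambda_\bullet<c_\bullet$, then $\operatorname{err}(\hat S_\bullet)\ge cN$ w.h.p., for a constant $c>0$.*

Part 1 needs neither (R) nor an assumption on the optimizer. It already gives strong consistency when $\nu\ge C\log N$ for a large constant $C$.

To state the exact condition, let $W=Y-\mathbb EY$ and $y_j=\mathbf 1\{j\in S^*\}-\pi_1$. Let $\chi_i=1$ on $S^*$ and $\chi_i=-1$ elsewhere. The margins of node $i$ for $Z_d$ and $Z_w$ are, respectively,
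$$X_i=\frac{N|\theta_d|}{2}+\operatorname{sign}(\theta_d)\chi_i\sum_jW_{ij},\qquad X_i=\frac{N\pi_1\pi_2|\theta_w|}{2}+\operatorname{sign}(\theta_w)\chi_i\sum_jW_{ij}y_j.$$
For $i$ in community $a$, let $I_a=-\inf_{\alpha\ge0}\log\mathbb Ee^{-\alpha X_i}$. Put $\mathcal E_N=(me^{-I_1}+ne^{-I_2})/\sqrt\nu$.

**Theorem 2.3 (Strong Consistency).** *Consider either statistic, and suppose $m\asymp N$, $\nu\to\infty$ and (R) holds. Then $\operatorname{err}(\hat S)=O_P(\mathcal E_N)$. If $\mathcal E_N\to\infty$, then also $\operatorname{err}(\hat S)\ge c\,\mathcal E_N$ w.h.p. The estimator is strongly consistent if and only if*
$$\min(I_1,I_2)-\log N+\tfrac12\log\log N\to\infty.\tag{1}$$

## 3 Performance exploration

We compare the thresholds analytically. Graphs are undirected unless stated otherwise.

**A small core.** Under (R) we have $K_\beta=O(H_\beta)$. For $m=o(N)$ this gives
$$\kappa=\liminf\frac{n\operatorname{kl}(P_{12},P_{22})+\frac m2\operatorname{kl}(P_{11},P_{22})}{\log(N/m)}.$$
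The case $P_{12}=P_{22}$ is the threshold of Hajek, Wu and Xu (2017). The first term plays the role of the node features in Saad and Nosratinia (2018). For $P_{11}=0.6$ and $P_{12}=P_{22}=0.4$, the estimator $\hat S_\lambda$ succeeds once $m\ge C\log N$. By Theorem 2.2, $Z_w$ needs $m$ of order $N^{1/2}$ and $Z_d$ needs $m$ of order $N^{2/3}$.

**A sparse core.** Take $m=\lfloor\sqrt N\rfloor$, $P_{22}=(\log N)/N$, $P_{12}=2P_{22}$ and $P_{11}=a/m$, with $a>0$ fixed. The total Hellinger information per member diverges, and $\sum_\beta K_\beta/\phi(m)\to4\log2-2+a/2$. However, $H_{11}=O(m)$, so $\kappa=4\log2-2<1$. Weak consistency is impossible for every fixed $a$, and it holds if $a\to\infty$ arbitrarily slowly. The truncation in $\kappa$ must therefore be made block by block.

**A directed flow.** Let $P_{11}=P_{22}=1/2$, $P_{12}=1/2+\delta$ and $P_{21}=1/2-\delta$, with $\delta\to0$ and $m=o(N)$. Then $\theta_d=\theta_w=0$, while $\kappa=\liminf4N\delta^2/\log(N/m)$.

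**The symmetric model.** Let $m=n$, $P_{11}=P_{22}=a_N(\log N)/N$ and $P_{12}=b_N(\log N)/N$. Suppose $a_N$, $b_N$ and $|a_N-b_N|$ are of order one. For $Z_w$, both exponents equal $\frac12(\sqrt{a_N}-\sqrt{b_N})^2\log N+O(1)$. Condition (1) is then that of Mossel, Neeman and Sly (2016, Proposition 2.8). In this model, $Z_w$ is strongly consistent whenever any estimator is.

## 4 Conclusion and discussion

The threshold for weak consistency with two communities is $\kappa=1$, whatever the sizes, the density and the mixing pattern. The original UBSea statistics can miss it by a polynomial factor in $m$. Standardization equalizes the null variances of the candidates, but large candidates are far more numerous than small ones. The penalty $\phi$ accounts for this.

Several questions are not settled here. We do not treat the boundary $\kappa=1$, and a fixed $\lambda$ carries no guarantee when $1<\kappa\le\lambda$. Like those of Lin and Chen (2023), our results concern global optimizers. We do not claim an efficient algorithm, since Theorem 2.1 covers planted cliques of logarithmic size, for which none is known.

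## 5 Proofs for weak and strong consistency

The positive constants $c$ and $C$ may change from line to line.

### 5.1 Proof of Theorem 2.1, part 1

Write $L=\log(eN/m)$ and $q=P_{22}$. The function $\phi$ is increasing on $[0,N]$, and $\binom Ns\le e^{\phi(s)}$. Since $m\to\infty$, we have $\log N=o(mL)$. Recall that $h$ is a metric and that
$$h^2(a,b)\le\min\{2|a-b|,\operatorname{kl}(a,b)\},\qquad \operatorname{kl}(a,b)\ge a\log(a/b)-a.$$

Both parts of the theorem are proved by contradiction along a subsequence. We may therefore assume that each $H_\beta/m$ has a limit in $[0,\infty]$. Call $\beta$ *active* if this limit is infinite. Exchanging edges and non-edges preserves $\ell$, $K_\beta$ and $H_\beta$, so we may also assume $q\le1/2$. By the definition of $\kappa$,
$$\liminf\frac1{mL}\sum_{\beta\text{ active}}K_\beta\ge\kappa.\tag{2}$$

**Lemma 5.1.** *Let $a,\hat a,Q\in[0,1]$ and $q\le1/2$ be sequences with $a\ne q$. Suppose $L\to\infty$, $h(\hat a,a)=o(h(a,q))$ and $h^2(Q,q)\le e^{-L/2}h^2(a,q)$. Then*
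$$\operatorname{kl}(\hat a,Q)\ge(1-o(1))\min\{\operatorname{kl}(a,q),\ Lh^2(a,q)/4\}.$$

*Proof.* We may assume that $q$ converges and that $a/q\to z\in[0,\infty]$.

If $z=\infty$, then $h^2(a,q)\le2a$. Hence $\hat a\sim a$ and $Q\le2q+4e^{-L/2}a$, which gives
$$\operatorname{kl}(\hat a,Q)\ge(1-o(1))\,a\min\{\log(a/q),L/2\}.$$
This suffices because $\operatorname{kl}(a,q)\le a\log(a/q)$ for $a\ge q$.

If $z<\infty$, then $h^2(a,q)=O(q)$, so $Q/q\to1$ and $\hat a/q\to z$. For $z\ne1$, the ratios $\operatorname{kl}(\hat a,Q)/q$ and $\operatorname{kl}(a,q)/q$ have the same finite positive limit. For $z=1$, Taylor expansion and the triangle inequality give $\operatorname{kl}(\hat a,Q)\sim2h^2(\hat a,Q)\sim2h^2(a,q)\sim\operatorname{kl}(a,q)$. ∎

**Step I: uniform bounds.** For a candidate $S$, put
$$U_1=S\cap S^*,\quad U_2=S^*\setminus S,\quad V_1=S\setminus S^*,\quad V_2=(S\cup S^*)^c.$$
Let $u=|U_1|$, $w=|U_2|$ and $v=|V_1|$. These four sets divide the pairs into at most 16 cells. On a cell $\mathcal D$, the true probability $P_{\mathcal D}$ and the fitted probability $Q_{\mathcal D}$ are constant. Write $\bar A_{\mathcal D}$ for the observed density and $\ell_0$ for the log-likelihood at the true parameters. Then
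$$\ell(S)-\ell_0=\Delta-J,\qquad \Delta=\sum_{\mathcal D}|\mathcal D|\operatorname{kl}(\bar A_{\mathcal D},P_{\mathcal D}),\qquad J=\sum_{\mathcal D}|\mathcal D|\operatorname{kl}(\bar A_{\mathcal D},Q_{\mathcal D}).$$

The following statements hold w.h.p.

- (a) For all $S$, $\ \Delta\le\phi(v)+m+40\log N$.
- (b) For all $S$, $\ \ell(S)-\ell_0\le-\sum_eh^2(P_e,Q_e)+2\phi(s)+20\log N$, where $e$ runs over pairs.
- (c) For all $U\subseteq S^*$, $\ |\mathcal D|\operatorname{kl}(\bar A_{\mathcal D},P_{\mathcal D})\le m$ when $\mathcal D$ is the set of pairs in $U\times U$, $U\times(S^*\setminus U)$, $U\times S^{*c}$ or $S^{*c}\times U$.

For (a), fix $S$. The vector of cell counts has at most $N^{32}$ values, and each has probability at most $e^{-\Delta}$. At most $2^me^{\phi(v)}$ sets have a given $v$. A union bound proves (a).

For (b), fix $S$ and a deterministic matrix $Q$. The square root of the likelihood ratio against the truth has expectation at most $\exp\{-\frac12\sum_eh^2(P_e,Q_e)\}$. By Markov's inequality, the bound fails for this $S$ and $Q$ with probability at most $e^{-\phi(s)}N^{-10}$. Now sum over $S$ and over the at most $N^8$ possible fitted matrices.

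By the Chernoff bound, (c) fails with probability at most $8\cdot2^me^{-m}$.

Suppose part 1 is false. Then for some $\eta\in(0,1)$ there is an infinite sequence of graphs that satisfy (a)–(c) and for which $S=\hat S_\lambda$ has $\operatorname{err}(S)\ge\eta m$. The rest of the argument is deterministic.

**Step II: consequences of optimality.** Comparing $S$ with $S^*$ gives $\ell(S)-\ell_0\ge\lambda\{\phi(s)-mL\}$. By (a),
$$J+\lambda\phi(s)-\phi(v)\le\lambda mL+m+40\log N.\tag{3}$$
Since $\phi(v)\le\phi(s)$ and $\lambda>1$, we get $\phi(s)=O(mL)$. For $s\ge m$ we have $\phi(s)/\phi(m)\ge(s/m)/\{1+\log(s/m)\}$, so $s=O(m)$. By (b),
$$\sum_eh^2(P_e,Q_e)=O(mL).\tag{4}$$
Put $H=\sum_\beta H_\beta$. We may assume that $H/(mL)$ either diverges or stays bounded.

**Step III: the case $H/(mL)\to\infty$.** We claim that $\min(u,v)\ge\eta m/2$ or $\min(w,n-v)\ge\eta m/2$. Otherwise, because $u+w=m\le n$, either $v+w<\eta m$ or $u+n-v<\eta m$. Both contradict $\operatorname{err}(S)\ge\eta m$.

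So there are at least $\eta m/2$ disjoint couples $i\in S^*$, $i'\notin S^*$ on the same side of $S$. For $j\ne i,i'$ we have $Q_{ij}=Q_{i'j}$, and hence
$$h^2(P_{ij},P_{i'j})\le2h^2(P_{ij},Q_{ij})+2h^2(P_{i'j},Q_{i'j}).$$
Here the subscripts denote pairs of nodes. The same inequality holds for incoming edges. Summing over $j$ and over the couples gives
$$\sum_eh^2(P_e,Q_e)\ge cm\{nh^2(P_{12},q)+nh^2(P_{21},q)+mh^2(P_{11},P_{21})\}\ge cH.$$
The last step uses $m\le n$ and the triangle inequality. This contradicts (4).

**Step IV: the case $H=O(mL)$.** Some block is active by (2), so $L\to\infty$. For $x=O(m)$ we have $\phi(x)=xL+O(m)$. Thus (3) becomes
$$J+(\lambda-1)vL\le\lambda wL+o(mL).\tag{5}$$
If $w=o(m)$, then (5) gives $v=o(m)$, which is impossible. We may therefore assume $w/m\to\omega\in(0,1]$. We will show that $J$ is too large for (5).

Apply (4) to the cells $V_2\times V_2$, $U_1\times V_2$ and $V_2\times U_1$, and use $H=O(mL)$. This gives
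$$h^2(Q_{22},q)=O(Le^{-L}/N),\qquad h^2(Q_{12},q)+h^2(Q_{21},q)=O(Le^{-L}/m)\ \text{ if }\omega<1.\tag{6}$$

*Suppose block 11 is active*, so that $mh^2(P_{11},q)\to\infty$. Consider the cell $U_2\times U_2$ and, if $\omega<1$, the cells between $U_1$ and $U_2$. Each has size of order $m^2$, and together they contain $(2\omega-\omega^2+o(1))N_{11}$ pairs. On each, (c) gives $h^2(\bar A_{\mathcal D},P_{11})=O(1/m)$. By (6) and Lemma 5.1, their contribution to $J$ is at least
$$(\omega-o(1))\min\{K_{11},LH_{11}/4\}.\tag{7}$$

*Suppose block 12 is active*, so that $Nh^2(r,q)\to\infty$ for $r=P_{12}$. Since $h^2(r,q)=O(L/N)\to0$, eventually $r\le2/3$. We claim that
$$h^2(\bar A_{U_2\times V_2},r)=O(1/N).\tag{8}$$
This is trivial if $r=0$. Otherwise, the variational formula for $\operatorname{kl}$ gives
$$\alpha|a-r|\le\operatorname{kl}(a,r)+r\alpha^2e^\alpha\qquad(\alpha\ge0).\tag{9}$$
Let $x$ and $x'$ be the centered edge counts of $U_2\times S^{*c}$ and $U_2\times V_1$. Put $\mu=wnr$ and $\alpha=\min(1,\sqrt{m/\mu})$. By (c) and (9), $\alpha|x|\le4m$. By (a), and by (9) with $\alpha L/2$ in place of $\alpha$,
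$$\tfrac12\alpha L|x'|\le\Delta+(v/n)\,mL^2e^{L/2}=O(mL).$$
The centered count $x''=x-x'$ of $U_2\times V_2$ is therefore $O(m+\sqrt{m\mu})$. It follows that
$$w(n-v)\,h^2(\bar A_{U_2\times V_2},r)\le C\min\{|x''|,\ (x'')^2/\mu\}=O(m),$$
which proves (8).

The fitted value on $U_2\times V_2$ is $Q_{22}$. By (6), (8) and Lemma 5.1, this cell contributes at least the analogue of (7) for block 12. Block 21 is treated in the same way with $V_2\times U_2$.

All these cells are distinct, so
$$J\ge(\omega-o(1))\sum_{\beta\text{ active}}\min\{K_\beta,LH_\beta/4\}.$$
For active blocks, $LH_\beta/(mL)\to\infty$. By (2), $\liminf J/(mL)\ge\omega\kappa>\omega\lambda$. This contradicts (5). ∎

### 5.2 Proof of Theorem 2.1, part 2

Since $\kappa<1$, we can choose the subsequence so that, for some $\delta\in(0,1/2)$,
$$\sum_{\beta\text{ active}}K_\beta\le(1-\delta)mL.\tag{10}$$
Suppose an estimator satisfies $\operatorname{err}(\hat S)\le\eta m$ w.h.p., where $\eta=\eta_N\to0$.

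**Case 1: block 11 is active.** Then $L\to\infty$, because $H_{11}\le K_{11}\le mL$. Moreover, $Nq\ge1$ eventually. Otherwise, along a subsequence, $mq\to0$, $mP_{11}\to\infty$ and $P_{11}/q\ge NP_{11}\gg e^L$. This would give $K_{11}\ge N_{11}P_{11}L\gg mL$.

For an inactive block $\beta\in\{12,21\}$, we now have $h^2(P_\beta,q)=O(1/N)=O(q)$, so $P_\beta=O(q)$. Therefore
$$\operatorname{kl}(P_\beta,q)\le\frac{(P_\beta-q)^2}{q(1-q)}=O(h^2(P_\beta,q)),$$
and $K_\beta=O(m)$.

The mutual information between $S^*$ and $A$ is at most the average divergence from the model with all edge probabilities equal to $q$. It is thus at most $\sum_\beta K_\beta\le(1-\delta+o(1))mL$. A fixed estimate is within error $\eta m$ of at most a fraction $2e^{\phi(\eta m)-m(L-1)}=e^{-(1-o(1))mL}$ of the possible sets $S^*$. Fano's inequality bounds the success probability by $1-\delta+o(1)$, a contradiction.

**Case 2: block 11 is inactive.** Draw $i$ uniformly from $S^*$ and reveal $S_0=S^*\setminus\{i\}$. Take whichever of $\hat S$ and $\hat S^c$ is closer to $S_0$, and let $\mathcal L$ be its part outside $S_0$. If $|\mathcal L|>\eta m+1$, replace $\mathcal L$ by the empty set. On the success event, the chosen set is within $\eta m$ of $S^*$ and does not depend on $i$. Hence $\mathbb P(i\in\mathcal L)\to1$.

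Let $\mathbb P_0$ keep the law of $(S_0,i)$ but generate the graph with community $S_0$. Under $\mathbb P_0$, given $(A,S_0)$, the node $i$ is uniform over $n+1$ nodes. Thus
$$\mathbb P_0(i\in\mathcal L)\le\frac{\eta m+1}{n+1}=o(e^{-L}).$$

Under $\mathbb P$, the log-likelihood ratio $\Xi$ of $\mathbb P$ to $\mathbb P_0$ is a sum of independent terms, one for each pair containing $i$. It may equal $+\infty$. Write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ collects the pairs in active blocks.

By (10), $\mathbb E\Xi_1\le(1-\delta)L$. The negative part of $\Xi_1$ has mean at most $\mathbb Ee^{-\Xi_1}\le1$. Markov's inequality then gives $\mathbb P(\Xi_1\le L+2)\ge\delta$.

The squared Hellinger distances of the terms in $\Xi_2$ are each $O(1/m)$ and have bounded sum. This is immediate for inactive cross blocks. For pairs joining $i$ to $S_0$, it follows from
$$mh^2(P_{11},P_\beta)\le2mh^2(P_{11},q)+2mh^2(P_\beta,q)=O(1+mL/n)=O(1),\qquad\beta\in\{12,21\}.$$
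Consequently $\mathbb Ee^{-\Xi_2/2}=\prod(1-h^2/2)\ge c$, while $\mathbb Ee^{-\Xi_2}\le1$. The Paley–Zygmund inequality gives $\mathbb P(\Xi_2\le C)\ge c$.

By independence, $\mathbb P(\Xi\le L+C)\ge c$. Hence
$$\mathbb P(i\in\mathcal L)\le\mathbb P(\Xi>L+C)+e^{L+C}\,\mathbb P_0(i\in\mathcal L)\le1-c+o(1),$$
a contradiction. ∎

### 5.3 Uniform bounds for $Z_d$ and $Z_w$

Put $D=Np$. Since $|\theta|\le4p$, we have $D\to\infty$ in Theorems 2.2 and 2.3. With $k_i=\sum_jY_{ij}$ and average $\bar k$, direct calculation gives
$$F_d=\sum_{i\in S}(k_i-\bar k),\qquad F_w=\sum_{\{i,j\}\subseteq S}B_{ij},\qquad B_{ij}=Y_{ij}-\frac{k_i+k_j}{N-2}+\frac{2|G|}{(N-1)(N-2)}.\tag{11}$$
Also $Z_d(S^c)=-Z_d(S)$ and $Z_w(S^c)=Z_w(S)$.

The map $Y\mapsto B$ annihilates arrays of the form $a_i+a_j$, and $\mathbb EY_{ij}-\theta_wy_iy_j$ has this form. Since $\sum_jy_j=0$, we get $\mathbb EB_{ij}=\theta_wy_iy_j+O(|\theta_w|/N)$.

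Let $\rho(S)=\sum_{i\in S}y_i/\sqrt{\pi_1\pi_2s(N-s)}$ be the correlation between the indicators of $S$ and $S^*$. For fixed $S$, write $Z^P(S)=\mathbb EZ(S)$. Then, uniformly in $S$,
$$Z_d^P=N\theta_d\sqrt{\pi_1\pi_2}\,\rho,\qquad Z_w^P=N\theta_w\pi_1\pi_2\,\rho^2+O(|\theta_w|).\tag{12}$$
In the notation of Section 5.1,
$$\rho=\frac{u(n-v)-vw}{\sqrt{mns(N-s)}}\le\frac{u}{\sqrt{ms}}.$$
Applying this to $S$ or $S^c$ shows that $|\rho|\to1$ implies $\operatorname{err}(S)=o(m)$.

Write $W[T]=\sum_{\{i,j\}\subseteq T}W_{ij}$, $W(i,T)=\sum_{j\in T}W_{ij}$, $\xi_i=\sum_jW_{ij}$ and $\xi(T)=\sum_{i\in T}\xi_i$. With $L_r=\log(eN/r)$, define the nondecreasing functions
$$\Psi(r)=r(\sqrt{DL_r}+L_r),\qquad \psi(r)=1+\mathbf 1\{r>N/D^2\}(\sqrt{rpL_r}+\log D).$$

**Lemma 5.2.** *W.h.p., for all $1\le r\le N$ and all $|T|\le r$,*
$$|W[T]|\le Cr\psi(r),\qquad |W[T]|+\sum_{i\in T}\{|W(i,S^*)|+|W(i,S^{*c})|\}\le C\Psi(r).$$

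*Proof.* It suffices to take $|T|=r$. By Bernstein's inequality, a sum of bounded independent centered terms with total variance $V$ exceeds $C(\sqrt{Vx}+x)$ in absolute value with probability at most $2e^{-x}$. For $W[T]$ we have $V=O(r^2p)$. For the row sums, with any fixed signs, $V=O(rD)$.

Take $x=5rL_r$. There are at most $e^{3rL_r}$ choices of set and signs, and $\sum_re^{-2rL_r}\to0$. This proves the second bound, and the first when $r>N/D^2$.

If $r\le N/D^2$, the number of edges in $T$ has mean at most $r\sqrt{r/N}$. It exceeds $10r$ with probability at most $(e\sqrt{r/N}/10)^{10r}\le e^{-5rL_r}$. The same union bound applies. ∎

By (11) and Lemma 5.2, w.h.p. and uniformly in $S$,
$$|Z(S)-Z^P(S)|\le C\sqrt D\left[\left\{\frac{\min(s,N-s)}{N}\right\}^{1/4}+o(1)\right].\tag{13}$$
Below we take $\theta\ge0$. All bounds on $W$ are two-sided, so the other case follows by reversing signs.

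### 5.4 Proofs of Theorem 2.2, part 1, and Theorem 2.3

**Step I: localization.** Since $N\theta=\sqrt{\nu D}$, (12) and (13) give $1-|\rho(\hat S)|=O(\nu^{-1/2}+N^{-1})$ w.h.p. For $Z_d$, the correlation is positive. For $Z_w$, we make it positive by taking the complement if needed. Thus $S=\hat S$ has an error set $T=S\triangle S^*$ of size $o(N)$.

**Step II: single-node moves.** Put $S^+=S\cup\{i\}$, $S^-=S\setminus\{i\}$ and
$$g_i=F(S^+)-F(S^-)-Z(S)\{b(|S^+|)-b(|S^-|)\}.$$
By optimality, $g_i\ge0$ on $S$ and $g_i\le0$ off $S$. Hence
$$\chi_ig_i\le0\ \text{ for }i\in T,\qquad \chi_ig_i\ge0\ \text{ for }i\notin T.\tag{14}$$

Let $\Gamma=\psi(r)+r\theta+\Psi(r)/N+\sqrt p\log N$. We claim that w.h.p., whenever $|U\cup T|\le r$ and $1\le r=o(N)$,
$$\Big|\sum_{i\in U}(\chi_ig_i-X_i)\Big|\le Cr\Gamma.\tag{15}$$

By Chebyshev's inequality, $W[S^*]$, $\xi(S^*)$ and $\sum_i\xi_i$ are at most $N\sqrt p\log N$ in absolute value w.h.p. By Lemma 5.2, replacing $S^*$ by $S$ changes the first two by $O(\Psi(r))$. Since $\rho(S)=1-O(r/N)$, we obtain $Z(S)=Z^P(S^*)+O(\Gamma)$.

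Up to $O(r/N)$, the increment of $b$ is $(\pi_2-\pi_1)/(2\sqrt{\pi_1\pi_2})$ for $Z_d$ and $(\pi_2-\pi_1)/2$ for $Z_w$. Let $\mu=\mathbb EX_i$. In both cases, the term subtracted in $g_i$ is $\mu(\pi_2-\pi_1)+O(\Gamma)$.

For $Z_d$, the increment of $F$ is $2\mu y_i+\xi_i+O(\Gamma)$. For $Z_w$, it is $\sum_{j\in S^-}B_{ij}$, which equals
$$2\mu y_i+\sum_jW_{ij}y_j-\sum_{j\in T}\chi_jW_{ij}+O(\Gamma+r|\xi_i|/N).$$
Note that $\chi_i\{2y_i-(\pi_2-\pi_1)\}=1$. The sum $\sum_{i\in U,j\in T}\chi_i\chi_jW_{ij}$ is a bounded linear combination of boundedly many terms $W[T']$ with $T'\subseteq U\cup T$. Summing over $U$ and using Lemma 5.2 proves (15).

Put $t=\theta/p=\sqrt{\nu/D}\le4$ and $\eta=r/N$. Then
$$t\Gamma\le C\Big\{1+\eta\nu+\sqrt{\nu\eta L_r}+\sqrt{\nu/N}\log N+\mathbf 1\{\eta>D^{-2}\}\sqrt{\nu/D}\log D\Big\}.$$
This is $o(\nu)$ when $\eta\to0$. It is $O(1)$ when $1/N\le\eta\le2e^{-c\nu}$. Indeed, in that case $\nu=O(\log N)$, and the indicator is nonzero only if $\nu=O(\log D)$.

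**Step III: counting errors.** For any real $a$,
$$\sum_{i\in T}tX_i\le a|T|\quad\Longrightarrow\quad|T|\le\sum_{i=1}^N(a+1-tX_i)_+.\tag{16}$$
The variable $tX_i$ has mean of order $\nu$, variance $O(\nu)$ and bounded independent summands. Hence $\mathbb Ee^{-c_1tX_i}\le e^{-2c_2\nu}$ for small constants $c_1,c_2>0$.

By (14) and (15) with $U=T$, the premise of (16) holds w.h.p. with a deterministic $a=o(\nu)$. Since $x_+\le e^{c_1x}/c_1$, Markov's inequality gives $|T|\le Ne^{-c_2\nu}$ w.h.p. This proves part 1 of Theorem 2.2.

Step II also provides a constant $C_1$ such that, w.h.p.,
$$t\Big|\sum_{i\in U}(\chi_ig_i-X_i)\Big|\le C_1|U\cup T|\qquad\text{for all }|U|\le Ne^{-c_2\nu}.\tag{17}$$

**Step IV: the exact order.** Now assume (R). We use exponential tilting with a normal approximation, as in Zhou and Li (2018). We can write
$$X_i=\sum_{e\ni i}a_e(A_e-\bar P_e)+O(p),\qquad c\le|a_e|\le1.$$
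Here $\bar P_e\in[c_0p,p]$ is the average of the probabilities of $e$ under the two possible labels of $i$.

Tilt the law by $e^{-\alpha X_i}$. For bounded $\alpha$, the tilted variance is of order $D$. A large constant $\alpha$ moves each edge probability below $c_0p/2$ when $a_e>0$, and above $(1+c_0)p$ when $a_e<0$. The tilted mean is then negative. The derivative of the tilted mean is minus the tilted variance, so the optimal tilt satisfies $\alpha^*\asymp\mu/D\asymp t$. It follows that $I_a\asymp\nu$.

Under the optimal tilt, $tX_i$ is centered, with variance of order $\nu$ and bounded summands. By the Berry–Esseen theorem, every unit interval has probability $O(\nu^{-1/2})$. For fixed $x$ and a large enough constant $C$, the interval $[-x-C,-x]$ has probability at least $\nu^{-1/2}$. The original law has density $e^{-I_a+\alpha^*X_i}$ with respect to the tilted law. Therefore, for fixed $x>0$,
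$$\mathbb E(x-tX_i)_+\le C_x\frac{e^{-I_a}}{\sqrt\nu},\qquad \mathbb P(tX_i\le-x)\ge c_x\frac{e^{-I_a}}{\sqrt\nu}.\tag{18}$$
By (14) and (17), we may take $a=C_1$ in (16). Then (18) gives $|T|=O_P(\mathcal E_N)$.

For the lower bound, let $T_0=\{i:tX_i\le-2C_1\}$. By (18), $\mathbb E|T_0|\ge c\mathcal E_N$. By the exponential moment bound in Step III, $|T_0|\le Ne^{-c_2\nu}$ w.h.p. Applying (14) and (17) to $U=T_0\setminus T$ gives $2C_1|U|\le C_1(|U|+|T|)$. Hence $|T|\ge|T_0|/2$ w.h.p.

Each edge variable enters only two of the indicators $\mathbf 1\{i\in T_0\}$. Each nonconstant Fourier–Walsh basis function therefore occurs in at most two of them, and so $\operatorname{Var}|T_0|\le2\mathbb E|T_0|$.

If $\mathcal E_N\to\infty$, Chebyshev's inequality gives $|T|\ge c\mathcal E_N$ w.h.p. In general,
$$\mathbb P(T_0\ne\emptyset)\ge\frac{\mathbb E|T_0|}{2+\mathbb E|T_0|}.$$
Thus strong consistency holds exactly when $\mathcal E_N\to0$. Since $I_a\asymp\nu$, this is equivalent to (1). ∎

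### 5.5 Proof of Theorem 2.2, part 2

Put $\zeta(S)=\{Z(S)-Z^P(S)\}/(\sigma\sqrt N)$. Fix $\epsilon\in(0,1/4)$, and let $\mathcal S_\epsilon$ be the family of sets with $\epsilon N\le s\le(1-\epsilon)N$. We first show that
$$\max_{\mathcal S_\epsilon}\zeta\to c_\bullet\quad\text{in probability}.\tag{19}$$

**Step I: reduction to Gaussian noise.** We use Lindeberg's replacement method. Dembo, Montanari and Sen (2017) give a related reduction for bisections.

On $\mathcal S_\epsilon$, $\zeta$ is linear in the variables $W_{ij}/\sigma$, with coefficients $O(N^{-3/2})$. For fixed $\delta>0$, the function $(\delta/N)\log\sum_{\mathcal S_\epsilon}e^{N\zeta/\delta}$ is within $\delta$ of the maximum. Its first three derivatives in any one variable are $O(N^{-3/2})$, $O(N^{-2})$ and $O(N^{-5/2})$.

By (R), the variables have bounded variances and third absolute moments $O(p^{-1/2})$. All but $O(mN)$ of them have variance one. Replacing them one at a time by standard normal variables changes the mean of the function by $O(m/N+D^{-1/2})=o(1)$. By the Efron–Stein inequality, its variance is $O(1/N)$ in both models. It therefore suffices to prove (19) for Gaussian noise.

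**Step II: the constants.** For $Z_w$, put $z=\mathbf 1_S-(s/N)\mathbf 1$. The coefficient of $Y_{ij}$ in $F_w$ is $z_iz_j+O(1/N)$, and $b_w=(1+O(1/N))\|z\|^2/2$. A Gaussian union bound shows that the remainders, and the addition of an independent diagonal, are uniformly negligible. So (19) follows from Lemma A.1.

For $Z_d$, the centered row sums are distributed as $\sqrt{N-2}$ times a centered standard normal sample. The best set of a given size takes the largest values. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. By the law of large numbers, the maximum converges to
$$\max_{\epsilon\le a\le1-\epsilon}\frac{\varphi(\Phi^{-1}(a))}{\sqrt{a(1-a)}}.$$
Let $f(a)=\frac2\pi a(1-a)-\varphi(\Phi^{-1}(a))^2$. Then $f''(a)=2-4/\pi-2\Phi^{-1}(a)^2$, so on $[0,1/2]$ the function $f$ is first concave and then convex. Also $f(0)=f(1/2)=f'(1/2)=0$. Hence $f\ge0$, and by symmetry the maximum is $\sqrt{2/\pi}$, attained at $a=1/2$.

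**Step III: comparison.** Divide $Z$ by $\sigma\sqrt N$. By (12) and (13), its value at $S^*$ is $(1+o(1))\Lambda+o_P(1)$. On $\mathcal S_\epsilon$ we have $\rho=O(\sqrt{m/N})$, so the maximum there is $c_\bullet+o(\Lambda)+o_P(1)$. Outside $\mathcal S_\epsilon$, $|\zeta|\le C\epsilon^{1/4}$ w.h.p., with $C$ independent of $\epsilon$.

If $\liminf\Lambda>c_\bullet$, then w.h.p. $\hat S\notin\mathcal S_\epsilon$, and hence $1-|\rho(\hat S)|\le C\epsilon^{1/4}$. As $\epsilon$ is arbitrary, $\hat S$ is weakly consistent.

If $\limsup\Lambda<c_\bullet$ and $\epsilon$ is small enough, then w.h.p. $\hat S\in\mathcal S_\epsilon$. Hence $\operatorname{err}(\hat S)\ge\epsilon N-m$. ∎

## Appendix A: A note on the Parisi constant

Let $g$ be an $N\times N$ matrix of independent standard normal variables. Put $\mathbf G=(g+g^\top)/\sqrt{2N}$ and $\mathcal Q(z)=z^\top\mathbf Gz$. Then $\|\mathbf G\|\le3$ w.h.p., and $N^{-1}\max_{\{\pm1\}^N}\mathcal Q\to2\mathsf P_*$ in probability.

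**Lemma A.1.** *With $z=\mathbf 1_S-(s/N)\mathbf 1$, we have $\max_{S\in\mathcal S_\epsilon}\mathcal Q(z)/\|z\|^2\to2\mathsf P_*$ in probability.*

The lemma says that unbalanced splits of pure noise do no better than balanced ones. The idea of optimizing uniformly over bands around points of the cube comes from Chen, Panchenko and Subag (2023). The variance bound follows the spectral method of Chatterjee (2014). We also use the inequality of Paouris and Valettas (2018): for a convex, square-integrable function $f$ of a standard Gaussian vector, there is an absolute constant $c$ such that
$$\mathbb P\big(f<\mathbb Ef-t\sqrt{\operatorname{Var}f}\big)\le e^{-ct^2}\qquad(t>1).\tag{20}$$

*Proof.* The law of $\mathbf G$ is invariant under conjugation by diagonal sign matrices. The maximizer over the cube is therefore uniform up to sign, and its coordinate average is $o_P(1)$. Since $\|\mathbf G\|\le3$ w.h.p., centering it changes $\mathcal Q$ by $o_P(N)$. This proves the lower bound.

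For the upper bound, define
$$\mathcal Z_x=\Big\{\chi-x\mathbf 1:\ \chi\in\{\pm1\}^N,\ \sum_i\chi_i=xN\Big\},\qquad E_N(x)=\frac1N\,\mathbb E\max_{\mathcal Z_x}\mathcal Q.$$
Every point of $\mathcal Z_x$ has squared norm $N(1-x^2)$. By Gaussian concentration and a union bound over $x$, it suffices to prove
$$E_N(x)\le2\mathsf P_*(1-x^2)+o(1)\tag{21}$$
along any feasible sequence with $|x|\le1-2\epsilon$.

**Step I: a variance bound.** Fix $\delta>0$, and let $f=\delta\log\sum_{z\in\mathcal Z_x}e^{\mathcal Q(z)/\delta}$. Write $\mathcal Q(z)=\langle g,a(z)\rangle$, where $a(z)=\sqrt{2/N}\,zz^\top$. Then $\|\nabla f\|^2\le2N$. For each integer $K$, the Hermite expansion gives
$$\operatorname{Var}f\le\sum_{k=1}^K\frac{\|\mathbb E\nabla^kf\|^2}{k!}+\frac{2N}{K}.$$

Call the law on $\mathcal Z_x$ proportional to $e^{\mathcal Q/\delta}$ the Gibbs law. The tensor $\nabla^kf$ is a linear combination of Gibbs averages of $a(z_1)\otimes\cdots\otimes a(z_k)$, with coefficients depending only on $k$ and $\delta$. Here the $z_j$ are Gibbs samples, some of them repeated.

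After averaging over $g$, each $z_j$ is uniform on $\mathcal Z_x$ by permutation symmetry. Let primes denote an independent copy of the noise and the samples. The expectation of one such tensor has squared norm
$$\mathbb E\prod_{j=1}^k\frac{2\langle z_j,z_j'\rangle^2}{N}.$$
This is bounded for fixed $k$, by Hölder's inequality and Hoeffding's inequality for sampling without replacement. As $K$ is arbitrary, $\operatorname{Var}f=o(N)$.

**Step II: a linear constraint.** Fix a vector $\mathbf v$ with $\|\mathbf v\|\le3\sqrt N$. Define $f_{\mathbf v}$ like $f$, with the sum restricted to $|\langle\mathbf v,z\rangle|\le\delta N$.

A uniform point of $\mathcal Z_x$ has the law of independent centered coordinates conditioned on an event of probability at least $1/(N+1)$. By Hoeffding's inequality, it violates the constraint with probability at most $2(N+1)e^{-\delta^2N/18}$. This also bounds the expected Gibbs mass of the excluded points.

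Thus $0\le f-f_{\mathbf v}\le\delta\log2$ outside an event of exponentially small probability. In all cases, $f-f_{\mathbf v}\le N(2\|\mathbf G\|+\delta)$. Hence $\mathbb E(f-f_{\mathbf v})^2=O(1)$. Uniformly in $\mathbf v$, it follows that $\operatorname{Var}f_{\mathbf v}=o(N)$ and $\mathbb Ef_{\mathbf v}\ge NE_N(x)-O(1)$.

The function $f_{\mathbf v}$ is convex in $g$. By (20), for large $N$ and with probability at least $1-3^{-N}$, some $z\in\mathcal Z_x$ satisfies
$$|\langle\mathbf v,z\rangle|\le\delta N,\qquad \mathcal Q(z)\ge N\{E_N(x)-2\delta\}.$$

**Step III: comparison with the cube.** The vector $\mathbf G\mathbf 1$ is independent of the restriction of $\mathcal Q$ to $\mathbf 1^\perp$, which contains $\mathcal Z_x$. We may therefore condition on it and take $\mathbf v=\mathbf G\mathbf 1$. Except with probability $3^{-N}$, either $\|\mathbf G\|>3$ or some point $x\mathbf 1+z$ of the cube satisfies
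$$\mathcal Q(x\mathbf 1+z)\ge x^2\mathcal Q(\mathbf 1)+N\{E_N(x)-4\delta\}.$$
Apply this to $\operatorname{diag}(\chi)\,\mathbf G\operatorname{diag}(\chi)$ for all $2^N$ sign vectors $\chi$. By a union bound, w.h.p.,
$$\max_{\{\pm1\}^N}\mathcal Q\ \ge\ x^2\mathcal Q(\chi)+N\{E_N(x)-4\delta\}\qquad\text{for every }\chi.$$
Taking $\chi$ to be the maximizer gives $E_N(x)\le2\mathsf P_*(1-x^2)+4\delta+o(1)$. Since $\delta$ is arbitrary, (21) follows. ∎
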